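# Feasible Cycle Lengths of Safe Control Strategies for Positive Monotone Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety of a positive monotone system can be certified by a finite control sequence that is repeated forever. We ask which sets of integers arise as the lengths of such sequences. We consider continuous piecewise affine systems with rational data, finitely many control values, a maximal disturbance, and a safe lower-set that is a finite union of polytopes. For this class, they are exactly the sets that are closed under taking multiples and are accepted by a nondeterministic addition machine in time linear in the value of the input. Each such set is realized by a switched system whose modes are all contractions. Multiplied by three, it is also the set of cycle lengths of the congestion-free fixed-time plans of a signalized traffic network. In particular, some network with rational data can be kept free of congestion, but not by any periodic plan. We also prove that the existence of a congestion-free policy is undecidable for networks controlled by traffic lights alone. The constructions depend on exact parameter values and place no restriction on the network topology.

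## I. Introduction

Periodic open-loop policies are attractive because they are easy to store and need no sensors. In traffic management they are the fixed-time signal plans, whose first design parameter is the cycle length. Sadraddini and Belta [1], [2] showed that such policies are almost as powerful as feedback for keeping a positive monotone system in a lower-set. Their method tries $T=1,2,\dots$ until a mixed-integer program yields an *s-sequence*, a block of $T$ controls that can be safely repeated.

The outcome does not improve steadily with $T$. In the case study of [1, Table II], the search succeeds for $T=5$, fails for $T=6,7,8,9$, and succeeds for $T=10$. A feasible length has feasible multiples, since a block can be repeated. Is there any other law? For a finite-state system, the pattern of successes is eventually periodic. One might expect the same of a traffic network, which only delays, splits and merges vehicles.

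We determine the possible patterns for rational piecewise affine systems with finitely many controls and a bounded safe set (Assumptions 1 and 2 below). Our contributions are the following.

First, apart from closure under multiples, the only restriction is computational: a nondeterministic addition machine must recognize the feasible lengths $T$ in $O(T)$ steps. Every such pattern occurs for a contracting switched system and, after multiplication by three, for a signalized network in the model of [1]. For example, there is a network for which the cycle length $3L$ is feasible exactly when $L$ is composite.

Second, the empty pattern occurs for a network that can be kept free of congestion. Thus, the word "almost" cannot be removed from the necessity result of [1], even for traffic lights and rational data.

Third, no algorithm decides whether a signalized network can be kept free of congestion. The same holds for safety of stable positive linear time-invariant (LTI) systems with finitely many inputs.

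Sec. II fixes notation and Sec. III states the problems. Sec. IV introduces an intermediate model. Sec. V forces aperiodic controls, and Sec. VI characterizes the feasible lengths. Sec. VII transfers the results to traffic networks.

### Related Work

The results in [1], [2] bound the shortest length when safety is achievable against a strictly larger disturbance. Saoud and Arcak [3] extend s-sequences to other classes of monotone systems. To our knowledge, the set of all feasible lengths has not been characterized before.

The closest result is due to Jeandel and Vanier [4]. They proved that the sets of periods of multidimensional shifts of finite type are the sets in the complexity class NE. We borrow their strategy: an aperiodic layer forces periodic configurations to contain markers, the markers are made equally spaced, and a computation runs between them. Their layers need at least two spatial dimensions, whereas we have a single time axis and contracting dynamics.

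Undecidability [5] and aperiodicity [6] are known for rational piecewise affine maps, through constructions with expanding pieces. Results for piecewise contractions point towards periodicity, for almost all parameters in suitable families [7] and for contracted rotations with algebraic parameters [8]. Expansion can be hidden in a contraction by using homogeneous coordinates and shrinking the scale, as in [9]. We use this device, but it is not sufficient: the zero vector passes every closed homogeneous test and produces spurious periodic runs. Sec. V provides the tool that excludes them.

Point-to-point reachability of LTI systems is undecidable when the inputs range over a finite union of affine subspaces [10]. In our result the input set is finite, the system is stable and the initial state is free. The proof uses Toeplitz words [11], a functional equation of Mahler type, and two multiplicatively independent bases, an idea familiar from logic [12].

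## II. Preliminaries

### A. Notation

We write $\mathbb N_+$ for the positive integers and $\preceq$ for the componentwise order. A set $\mathcal S\subseteq\mathbb R^n_+$ is a *lower-set* if $0\preceq x'\preceq x\in\mathcal S$ implies $x'\in\mathcal S$. The all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the 1-norm or the induced matrix norm. The entrywise positive part, negative part and absolute value of $A$ are $A_+$, $A_-$ and $|A|$. The bracket $[\,\cdot\,]$ is 1 if its argument is true and 0 otherwise.

A *polyhedron* is defined by finitely many non-strict rational linear inequalities, and a *polytope* is a bounded polyhedron. Periods need not be least periods. For $G\subseteq\mathbb N_+$, let $\langle G\rangle:=\{kL: k\in\mathbb N_+,\ L\in G\}$.

### B. Addition Machines

We use a nondeterministic version of the machines of Floyd and Knuth [13]. An *addition machine* is a finite program acting on finitely many integer registers. Its instructions are $r\gets1$, $r\gets r'+r''$, $r\gets r'-r''$, a branch on whether $r\ge0$, a nondeterministic branch, and *accept*. Each costs one step. A computation rejects by looping forever. Initially, one register holds the input and the others are zero.

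**Definition 1.** A set $G\subseteq\mathbb N_+$ is in $\mathsf{NLA}$ (nondeterministic linear addition time) if there are an addition machine and a constant $\kappa$ with the following properties. For $T\in G$, some computation on input $T$ accepts within $\kappa T$ steps. For $T\in\mathbb N_+\setminus G$, no computation accepts.

Multiplication by a fixed integer takes $O(1)$ steps, and a $b$-bit integer can be guessed in $O(b)$ steps by repeated doubling. The class $\mathsf{NLA}$ contains every set accepted in unary by a nondeterministic multitape Turing machine in time $O(T)$ (see the Appendix). Registers have $O(T)$ bits during the first $\kappa T$ steps, so every set in $\mathsf{NLA}$, written in binary, is in NEXP.

## III. Problem Statement and Approach

Consider the system

$$x_{t+1}=f(x_t,u_t,w_t),\tag{1}$$

with state $x_t\in\mathbb R^n_+$, control $u_t\in\mathcal U$ and disturbance $w_t\in\mathcal W$. The safe set $\mathcal S$ is a compact lower-set.

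**Assumption 1.** There is $w^*\in\mathcal W$ such that $f(x,u,w)\preceq f^*(x,u):=f(x,u,w^*)$ for all $x\in\mathcal S$, $u$ and $w$. Each $f^*(\cdot,u)$ is continuous and order preserving on $\mathcal S$.

**Assumption 2.** The set $\mathcal U$ is finite. The set $\mathcal S$ is a finite union of polytopes, on each of which every $f^*(\cdot,u)$ is affine with rational coefficients.

We call (1) a *contracting switched system* if, in addition, $\mathcal S$ is a polytope and $f^*(x,u)=A_ux+b_u$, with $A_u,b_u$ non-negative and $\|A_u\|<1$.

The system is *viable* if some initial state and some policy, possibly using feedback, keep the state in $\mathcal S$ forever under all disturbances.

**Definition 2** ([1], [2]). The controls $u_0\cdots u_{T-1}$ form an *s-sequence* if there are $x_0,\dots,x_T\in\mathcal S$ with $x_{t+1}=f^*(x_t,u_t)$ and $x_T\preceq x_0$. The set of *feasible cycle lengths* $\mathcal T\subseteq\mathbb N_+$ consists of the lengths of all s-sequences.

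**Problem 1** (Feasible Lengths). Determine which sets occur as $\mathcal T$.

**Problem 2** (Viability). Given the rational data of a system, decide whether it is viable.

It is convenient to use two-sided time. A *complete run* is a sequence $(x_t,u_t)_{t\in\mathbb Z}$ with $x_t\in\mathcal S$ and $x_{t+1}=f^*(x_t,u_t)$. The following lemma is essentially in [2].

**Lemma 1.** The system is viable if and only if it has a complete run. Moreover, $T\in\mathcal T$ if and only if it has a $T$-periodic complete run.

*Proof.* Apply the controls of a complete run from $x_0$. By Assumption 1, the actual state at time $t$ is below $x_t$, and hence in $\mathcal S$. Conversely, play a safe policy against $w^*$ and shift the resulting run further and further to the left. By compactness and continuity, a subsequence converges to a complete run.

One period of a periodic complete run is an s-sequence. Conversely, repeating an s-sequence gives $x_{t+T}\preceq x_t$ for all $t\ge0$. The limits $\lim_k x_{t+kT}$ therefore exist, and they form a $T$-periodic complete run. ∎

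We solve Problem 1 and show that Problem 2 has no algorithmic solution. Both constructions are carried out in an intermediate model, which is then converted into a switched system or a traffic network.

## IV. Guarded Systems

**Definition 3.** A *guarded system* $\mathcal G$ has a finite non-empty set $\Sigma$ of modes. Each mode $u$ has a rational affine map $z\mapsto A_uz+b_u$ and a polyhedron $\mathcal P_u=\{z: C_uz\preceq d_u\}$, called its *guard*. The *gain* $|\Sigma|\max_u\|A_u\|$ must be at most $1/2$. We call $\mathcal G$ *positive* if all $A_u,b_u,C_u,d_u$ are non-negative.

For each word $(u_t)\in\Sigma^{\mathbb Z}$, the recursion $z_{t+1}=A_{u_t}z_t+b_{u_t}$ has exactly one bounded solution, the *trajectory*

$$z_t=\sum_{k\ge1}A_{u_{t-1}}\cdots A_{u_{t-k+1}}b_{u_{t-k}}.\tag{2}$$

The word is *valid* if $z_t\in\mathcal P_{u_t}$ for all $t$. Let $\mathcal T(\mathcal G)$ be the set of periods of valid words.

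**Lemma 2.** From a guarded system one can compute a positive one of twice the dimension, with the same modes, gain and valid words.

*Proof.* Let $\bar z=K(I-\sum_u|A_u|)^{-1}\mathbf 1$ for a large integer $K$. Then $\bar z\succeq\bar z-|A_u|\bar z\succeq K\mathbf 1$ for every $u$. The vector $z'=(\bar z+z,\ \bar z-z)$ obeys

$$z'_{t+1}=\begin{pmatrix}(A_u)_+&(A_u)_-\\ (A_u)_-&(A_u)_+\end{pmatrix}z'_t+\begin{pmatrix}\bar z-|A_u|\bar z+b_u\\ \bar z-|A_u|\bar z-b_u\end{pmatrix},\qquad u=u_t.$$

The new matrix has norm $\|A_u\|$. A guard inequality $c^Tz\le d$ is equivalent to

$$(c_++\mathbf 1)^T(\bar z+z)+(c_-+\mathbf 1)^T(\bar z-z)\le d+(|c|+2\cdot\mathbf 1)^T\bar z.$$

For large $K$ all the new data are non-negative. By uniqueness of bounded solutions, $z'$ is the new trajectory. ∎

**Lemma 3.** From a positive guarded system one can compute a contracting switched system whose complete runs have exactly the valid words as their control sequences. It satisfies $\mathcal T=\mathcal T(\mathcal G)$.

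*Proof.* Append to $z$ a vector $\tilde z$ and one scalar $e_g$ for each distinct guard $g=(C,d)$. Their updates are

$$\tilde z_{t+1}=z_t/4,\qquad e_{g,t+1}=[\,g\text{ is the guard of }u_t\,].$$

The resulting matrices have norm at most $3/4$. Let $Z=1+2\max_u\|b_u\|$, and let $K$ exceed every entry of every $4ZC\mathbf 1$. Define $\mathcal S$ by requiring that all coordinates lie in $[0,Z]$ and that

$$4C\tilde z+Ke_g\mathbf 1\preceq d+K\mathbf 1\quad\text{for every }g=(C,d).$$

A complete run is bounded, so its $z$-component is (2). For this solution the coordinate bounds always hold, as do the inequalities with $e_g=0$. The remaining inequality at time $t+1$ states that $z_t\in\mathcal P_{u_t}$. Periodic words have periodic trajectories, so Lemma 1 gives the last claim. ∎

Both lemmas preserve the property that all modes share one matrix.

## V. Aperiodic Safe Controls

The state (2) remembers the distant past only through exponentially small terms. However, a linear combination of its coordinates can cancel exactly for as long as the past follows a self-similar pattern. The size of the remainder reveals where the pattern first fails, and a guard can compare two such sizes.

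### A. First Disagreements

Let $p$ be an odd prime. For an integer $n=p^km$ with $p\nmid m$, let $\omega_p(n)\in\{1,\dots,p-1\}$ be the residue of $m$ modulo $p$. Set $\omega_p(0)=1$. Then $\omega_p(pn)=\omega_p(n)$ for all $n\in\mathbb Z$.

Let $a=(a_j)$ be a word over a finite alphabet $\Gamma$. An *index* is a function of the position $j$ of one of the forms

$$I(j)=\min\{n\ge1:\varphi(a_{j+n})\ne\chi(a_{j+rn})\},\tag{3}$$

$$I(j)=\min\{n\ge1:\varphi(a_{j+n})\ne\chi(\omega_p(n))\}.\tag{4}$$

Here $\varphi,\chi$ are integer-valued functions, $r\ge2$ is an integer, and $\min\emptyset=\infty$.

A *rule* is a formula built with $\wedge$ and $\vee$ from two kinds of atoms:

- conditions on the letter $a_j$;
- comparisons $kI(j)\le k'I'(j)$, with $k,k'\in\mathbb N_+$ and the convention $\infty\le\infty$.

A comparison between minima of indices expands into such a formula. A word *obeys* a rule if the rule holds at every position.

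**Proposition 1.** Given a rule and a rational $\delta\in(0,1/2]$, one can compute a guarded system with modes $\Gamma\times\Theta$, a common matrix, and gain at most $\delta$, with the following property. A word $a\in\Gamma^{\mathbb Z}$ obeys the rule if and only if $(a_{-t},\theta_t)_{t\in\mathbb Z}$ is valid for some $(\theta_t)\in\Theta^{\mathbb Z}$.

The finite set $\Theta$ and the dimension depend only on the shape of the formula and the numbers $r,p$ in its indices. There are at most $|\Theta|+1$ distinct guards.

*Proof.* To an index we attach a series $R(j;\mu)=\sum_{n\ge1}\rho_n\mu^n$. For (3), let $\rho_n=\varphi(a_{j+n})-\chi(a_{j+rn})$. For (4), let

$$\rho_n=\begin{cases}\varphi(a_{j+n})-\chi(\omega_p(n)),&p\nmid n,\\ \varphi(a_{j+n})-\varphi(a_{j+n/p}),&p\mid n.\end{cases}$$

In both cases, the first non-zero coefficient occurs at $n=I(j)$, and there is none if $I(j)=\infty$. To see this for (4), note that $n\le I(j)$ and $p\mid n$ imply $\varphi(a_{j+n/p})=\chi(\omega_p(n/p))=\chi(\omega_p(n))$.

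Let $B\ge1$ bound all possible $|\rho_n|$, and let $0<\epsilon<1/(16B^2)$. Since the coefficients are integers,

$$\tfrac12\mu^{I(j)}\le|R(j;\mu)|\le2B\mu^{I(j)}\qquad(0<\mu\le\epsilon),$$

where $\mu^\infty=0$. Consequently,

$$kI(j)\le k'I'(j)\iff|R'(j;\epsilon^{k'})|\le4B\,|R(j;\epsilon^k)|.\tag{5}$$

Indeed, if $kI\le k'I'$, then $|R'|\le2B\epsilon^{kI}\le4B|R|$. Otherwise $I'$ is finite, and $4B|R|\le8B^2\epsilon^{k'I'+1}<\frac12\epsilon^{k'I'}\le|R'|$.

Take $\epsilon=\lambda^Q$, where $\lambda$ is a small positive rational and $Q$ is a common multiple of all the $r$. With $\mu=\epsilon^k$, the series for (3) and (4) are, respectively,

$$\sum_{n\ge1}\mu^n\varphi(a_{j+n})-\sum_{n\ge1}\mu^n\chi(a_{j+rn}),$$

$$\sum_{n\ge1}\mu^n\varphi(a_{j+n})-\sum_{n\ge1}\mu^{pn}\varphi(a_{j+n})-\sum_{p\nmid n}\mu^n\chi(\omega_p(n)).$$

The last sum has periodic coefficients, so it is a rational constant. Every other sum has the form $\Phi(j)=\sum_{n\ge1}\nu^{sn}\psi(a_{j+sn})$, where $\nu$ is a positive integer power of $\lambda$ and $s\in\{1,r\}$. For each such sum, introduce $s$ coordinates with

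$$\zeta_{1,t+1}=\nu\big(\zeta_{s,t}+\psi(a_{-t})\big),\qquad\zeta_{i,t+1}=\nu\zeta_{i-1,t}\quad(2\le i\le s).$$

Their bounded solution has $\zeta_{s,t}=\Phi(-t)$. The combined matrix does not depend on the letter and has norm at most $\lambda$.

At $j=-t$, the series in (5) are now affine functions of $z_t$. Hence (5) describes the union of the two polyhedra $|R'|\le4BR$ and $|R'|\le-4BR$. Substitute these into the rule, put the result in disjunctive normal form, and let $\Theta$ be the set of disjuncts. The guard of a pair (letter, disjunct) is the polyhedron of the disjunct if the letter meets its letter conditions, and is empty otherwise. Finally, choose $\lambda$ so small that $|\Gamma||\Theta|\lambda\le\delta$ as well. ∎

### B. A Self-Similar Rule

Let $\Gamma=\{1,\dots,p-1\}$. For each letter $d$, define the indices

$$N_d(j)=\min\{n\ge1:[a_{j+n}=d]\ne[\omega_p(n)=d]\},$$

$$M_d(j)=\min\{n\ge1:[a_{j+n}=d]\ne[a_{j+(p+1)n}=d]\}.$$

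Put $N=\min_dN_d$ and $M=\min_dM_d$. Thus $N(j)$ locates the first deviation from $\omega_p$, and $M(j)\ge2$ means that $a_{j+1}=a_{j+1+p}$. The rule $\mathcal R_p$ is the conjunction of:

- **(R1)** $N\le2M$, and if $a_j\ne p-1$ then $2N\le M$.
- **(R2)** $M_1\le p^2N$.
- **(R3)** If $a_j=1$, then $N_d\le(d-1)N$ for $2\le d\le p-1$.

**Proposition 2.**

i) The word $\omega_p$ obeys $\mathcal R_p$. It has $N(j)\le2p^k$ when $j=p^km$ and $p\nmid m$.

ii) If $(a_j)_{j\ge0}$ obeys $\mathcal R_p$, then for each $k$ there is $j_k\ge0$ such that $N(j_k+p^ki)\ge p^k$ for all $i\ge0$.

iii) No periodic word obeys $\mathcal R_p$.

*Proof.* We begin with a scaling property. Suppose that $a_{j_0+n}=\omega_p(n)$ for all $n\ge1$ with $p\nmid n$, and let $a'_i=a_{j_0+pi}$ for $i\ge0$. Seen from $j_0+pi$, no disagreement in the definitions of $N_d$ and $M_d$ occurs when $p\nmid n$. The comparison at $n=pm$ is the comparison at $m$ for $a'$, seen from $i$. Therefore,

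$$N_d^{a}(j_0+pi)=pN_d^{a'}(i),\qquad M_d^{a}(j_0+pi)=pM_d^{a'}(i).\tag{6}$$

Since $\mathcal R_p$ is homogeneous, it holds for $a$ at $j_0+pi$ if and only if it holds for $a'$ at $i$.

i) At $j=0$ all indices are infinite, because $\omega_p((p+1)n)=\omega_p(n)$. By (6), it remains to consider $j\equiv e\pmod p$ with $1\le e\le p-1$.

If $e\le p-2$, then $a_{j+1}=a_{j+1+p}=e+1\ne1$. So $N=1$ and $M\ge2$. If $e=p-1$, then $a_{j+2}=1\ne\omega_p(2)$, so $N\le2\le2M$. This proves (R1) and the bound on $N$.

For (R2), let $y=2$ if $e=1$, and $y=1$ otherwise. Choose $1\le n\le p^2$ with $j+n\equiv py\pmod{p^2}$. Then $j+(p+1)n\equiv p(y-e)\pmod{p^2}$. The letters at these two positions are the non-zero residues of $y$ and $y-e$, and exactly one of them is 1. Hence $M_1\le p^2$.

For (R3), $e=1$ gives $a_{j+d-1}=d\ne\omega_p(d-1)$. Hence $N_d\le d-1$.

ii) Call $j$ *marked* if $N(j)\ge p$, that is, if the next letters are $1,2,\dots,p-1$.

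We first show that a marked position exists. This is clear if some $N(j)$ is infinite. Otherwise, (R2) makes every $M_1(j)$ finite, so $[a_j=1]$ is not eventually constant. Choose $j\ge1$ with $a_j=1\ne a_{j+1}$. Then $N(j)=1$. By (R3), each letter $d\ge2$ occurs among $a_{j+1},\dots,a_{j+d-1}$, since it does not occur among $\omega_p(1),\dots,\omega_p(d-1)$. Induction on $d$ gives $a_{j+d-1}=d$, so $j-1$ is marked.

Next, let $j$ be marked. By (R1), $M(j)\ge p/2>1$. For $1\le e\le p-2$ we have $a_{j+e}=e\ne p-1$, so $M(j+e)\ge2$. Hence $a_{j+p+e}=a_{j+e}$ for $1\le e\le p-1$, and $j+p$ is marked.

Thus (6) applies at any marked position $j_0$, and $a'$ obeys $\mathcal R_p$. The claim is trivial for $k=0$. By (6), the claim for $a'$ and $k$ implies the claim for $a$ and $k+1$.

iii) If $a$ has period $T$, then $N$ takes finitely many values. By ii), one of them is $\infty$. Hence $(\omega_p(n))_{n\ge1}$ has period $T$. This is impossible, since $\omega_p(2T)\equiv2\omega_p(T)\not\equiv\omega_p(T)\pmod p$. ∎

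### C. Undecidability of Viability

A Wang tile is a unit square with colored sides, and adjacent tiles must agree on their common side. Berger [14] proved that no algorithm decides whether a finite set of Wang tiles can tile the plane. By compactness, a set tiles the plane if it tiles arbitrarily large squares.

**Theorem 1.** It is undecidable whether a positive guarded system has a valid word. Moreover, there is a constant $n_0$ such that viability is undecidable for contracting switched systems of dimension at most $n_0$ of the LTI form $f^*(x,u)=Ax+b_u$.

*Proof.* Given a tile set with integer colors, consider words with three layers. The first must obey $\mathcal R_3$ and the second $\mathcal R_5$. Denote their functions $N$ by $N^{(3)}$ and $N^{(5)}$. The third layer is a sequence of tiles $(\tau_j)$, with the indices

$$H(j)=\min\{n\ge1:\operatorname{east}(\tau_{j+n})\ne\operatorname{west}(\tau_{j+3n})\},$$

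$$V(j)=\min\{n\ge1:\operatorname{north}(\tau_{j+n})\ne\operatorname{south}(\tau_{j+5n})\}.$$

We add the requirement

$$\min(N^{(3)},N^{(5)})\le10\min(H,V).\tag{7}$$

We claim that some word obeys the combined rule if and only if the tiles tile the plane.

Suppose that a word obeys it. For every $k$, Proposition 2 ii) and the Chinese remainder theorem give a position $j$ with $N^{(3)}(j)\ge3^k$ and $N^{(5)}(j)\ge5^k$. By (7), the map $(x,y)\mapsto\tau_{j+3^x5^y}$ tiles $\{0,\dots,s\}^2$ whenever $15^s<3^k/10$. Hence the plane can be tiled.

Conversely, fix a tiling of the plane, and take $\omega_3$ and $\omega_5$ as the first two layers. For $j\ne0$, let $3^x$ and $5^y$ be the largest powers of 3 and 5 dividing $j$, and let $\tau_j$ be the tile at $(x,y)$. Choose $\tau_0$ arbitrarily. Then $H(0)=V(0)=\infty$.

For $j\ne0$, put $m=\min(3^x,5^y)$. If $1\le n<m$, then $j+n$ and $n$ are divisible by the same powers of 3 and 5, so $\tau_{j+n}=\tau_n$. No disagreement can therefore occur while $5n<m$, which gives $5\min(H,V)\ge m$. Proposition 2 i) gives $\min(N^{(3)},N^{(5)})\le2m$, and (7) follows.

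Proposition 1 and Lemma 2 now yield the first statement. Lemmas 3 and 1 yield the second. The shape of the rule does not depend on the tile set, so the dimension and the number of distinct guards are bounded. ∎

## VI. Feasible Cycle Lengths

### A. Necessity

**Theorem 2.** Under Assumptions 1 and 2, $\mathcal T=\langle\mathcal T\rangle$ and $\mathcal T\in\mathsf{NLA}$.

*Proof.* The first claim follows from Lemma 1. For the second, list the affine pieces of $f^*$ as triples $(\mathcal P_i,A_i,b_i)$, one for each polytope and each control. Let $Q$ be a common denominator of the entries of all $A_i$ and $b_i$.

Fix a sequence of pieces $i_0,\dots,i_{T-1}$, and set $x_{t+1}=A_{i_t}x_t+b_{i_t}$. The conditions $x_t\in\mathcal P_{i_t}$ for $t<T$ and $x_T\preceq x_0$ define a polytope of initial states in $\mathbb R^n$. We have $T\in\mathcal T$ exactly when one of these polytopes is non-empty. After clearing denominators, its inequalities have coefficients of $O(T)$ bits. Since $n$ is fixed, Cramer's rule shows that any vertex equals $X/\Delta$, where $X\in\mathbb Z^n$ and $\Delta\in\mathbb N_+$ have $O(T)$ bits.

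The machine guesses $X$ and $\Delta$ and sets $X^0\gets X$. It then performs $T$ rounds. In each round it guesses a piece $i$, checks that $X/\Delta\in\mathcal P_i$, and updates

$$X\gets Q(A_iX+b_i\Delta),\qquad\Delta\gets Q\Delta,\qquad X^0\gets QX^0.$$

The checks are linear in $(X,\Delta)$ with fixed coefficients, so a round takes $O(1)$ steps. The machine accepts if $X\preceq X^0$ at the end. Every accepting computation exhibits an s-sequence, and every $T\in\mathcal T$ is accepted in $O(T)$ steps. ∎

### B. Sufficiency

We first arrange that the input of a machine is the number of moves it makes.

**Lemma 4.** From a machine and a constant $\kappa$ for $G\in\mathsf{NLA}$, one can compute a finite non-empty set $E$ of *moves*, integer matrices $F_e$, polyhedral cones $\mathcal K_e$ and $\mathcal K_{\rm acc}$, and an integer vector $y^0$, with the following property. A positive integer $L$ is in $G$ if and only if there are $e_1,\dots,e_L\in E$ with

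$$y^{i-1}\in\mathcal K_{e_i},\quad y^i=F_{e_i}y^{i-1}\quad(1\le i\le L),\qquad y^L\in\mathcal K_{\rm acc}.\tag{8}$$

*Proof.* Prefix the program with a loop that counts from zero to an arbitrary positive input and copies it into a fresh register. Let *accept* loop on itself. For a sufficiently large integer $\kappa'$, depending only on $\kappa$, we have $L\in G$ exactly when some computation of $\kappa'L$ steps ends at *accept* with $L$ in the fresh register.

A move is a path of $\kappa'$ steps in the flow graph of the program. Let $y$ consist of the registers, the program counter, a counter of moves, and the constant 1. Each move acts linearly on $y$. It is executable exactly when certain non-strict linear inequalities hold, since $r<0$ means $r\le-1$ for integers. The constant coordinate makes these inequalities homogeneous, and they define $\mathcal K_e$. The cone $\mathcal K_{\rm acc}$ states that the program is at *accept* and that the move counter equals the fresh register. ∎

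**Theorem 3.** For every $G\in\mathsf{NLA}$ there is a positive guarded system $\mathcal G$ that has a valid word and satisfies $\mathcal T(\mathcal G)=\langle G\rangle$. It can be computed from a machine and a constant $\kappa$ for $G$.

*Proof.* Let $\lambda$ be a small positive rational. Apply Proposition 1 to $\mathcal R_3$, and then apply Lemma 2. This gives a positive guarded system $\mathcal G_0=(A_u,b_u,C_u,d_u)_{u\in\Sigma_0}$ of gain at most $\lambda$, where $\Sigma_0$ does not depend on $\lambda$. By Proposition 2, it has a valid word but no periodic valid word.

The new system has modes $(u,e,\sigma)\in\Sigma_0\times E\times\{0,1\}$. A mode with $\sigma=1$ is a *reset*. The state is $(z,y,\xi_1,\xi_2,\xi_3)$, and its next value is as follows.

| | $z$ | $y$ | $\xi_1$ | $\xi_2$ | $\xi_3$ |
|---|---|---|---|---|---|
| $\sigma=0$ | $A_uz+b_u$ | $\lambda F_ey$ | $\lambda\xi_1$ | $\lambda\xi_2$ | $\lambda^2\xi_3$ |
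| $\sigma=1$ | $0$ | $y^0$ | $\lambda$ | $\lambda\xi_1$ | $\lambda^2$ |

Every guard requires $C_uz\preceq d_u$ and $y\in\mathcal K_e$. A reset also requires $F_ey\in\mathcal K_{\rm acc}$ and $\xi_2=\xi_3$. The gain is $O(\lambda)$, so it is at most $1/2$ for small $\lambda$.

(*Words without resets*) Their trajectories have $y=0$ and $\xi_1=\xi_2=\xi_3=0$. Such a word is valid exactly when its first component is valid for $\mathcal G_0$. Hence a valid word exists, and every periodic valid word contains resets.

(*Every period lies in $\langle G\rangle$*) Take a valid word of period $T$, and three consecutive resets separated by gaps $L'$ and $L$. When the second reset is applied, $\xi_1=\lambda^{L'}$. When the third is applied, $\xi_2=\lambda^{L'+L}$ and $\xi_3=\lambda^{2L}$. Thus $L'=L$. All gaps are therefore equal, and $L$ divides $T$.

Let $e_1,\dots,e_L$ be the moves after one reset, up to and including the next. When $e_i$ is applied, $y=\lambda^{i-1}y^{i-1}$. Cones are invariant under positive scaling, so the guards imply (8). Hence $L\in G$.

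(*Every $L\in G$ is a period*) Take moves satisfying (8), and a valid word $(u_t)$ of $\mathcal G_0$ with trajectory $\hat z_t\succeq0$. Repeat the block

$$(u_1,e_1,0)\cdots(u_{L-1},e_{L-1},0)(u_L,e_L,1).$$

The guards on $y,\xi_2,\xi_3$ hold by the calculations above. Each block starts from $z=0\preceq\hat z_1$, so monotonicity gives $z\preceq\hat z_i$ at its $i$-th letter. Since $C_{u_i}$ is non-negative, the remaining guards hold too. The word is valid, and every multiple of $L$ is one of its periods.

A final application of Lemma 2 makes the system positive. ∎

Theorems 2 and 3, together with Lemmas 1 and 3, solve Problem 1.

**Corollary 1.** A set $P\subseteq\mathbb N_+$ is the set of feasible cycle lengths of a system satisfying Assumptions 1 and 2 if and only if $P=\langle P\rangle$ and $P\in\mathsf{NLA}$. The system can then be chosen to be a viable contracting switched system.

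## VII. Application to Traffic Management

### A. Model

We use the model of [1], based on [15], without ramp meters. A *signalized network* is a directed graph of links with rational parameters. Link $l$ has a capacity $\bar x_l$, a saturation flow $\bar q_l$ and a demand $w_l\in[0,w_l^*]$. Consecutive links $l,l'$ have a turning ratio $\beta_{l:l'}\ge0$ and a capacity ratio $\alpha_{l:l'}\in(0,1]$. We require $\sum_{l'}\beta_{l:l'}\le1$, and the remaining vehicles leave the network.

A node is either uncontrolled or has a signal with two phases, 0 and 1. A link entering a signal is green in exactly one phase. All other links are always green. The control selects the phases.

The safe set is the *congestion-free set* $\Pi$, defined by $0\le x_l\le\bar x_l$ and

$$\beta_{l:l'}\min(x_l,\bar q_l)\le\alpha_{l:l'}(\bar x_{l'}-x_{l'})\quad\text{for consecutive }l,l'.\tag{9}$$

In $\Pi$, the outflow $q_l$ is $\min(x_l,\bar q_l)$ if $l$ is green and zero otherwise, and

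$$x_l(t+1)=x_l(t)-q_l(t)+w_l(t)+\sum_{l'}\beta_{l':l}\,q_{l'}(t).\tag{10}$$

The set $\Pi$ is a compact lower-set, and (10) is continuous and order preserving. Splitting $\Pi$ along the hyperplanes $x_l=\bar q_l$ shows that Assumptions 1 and 2 both hold.

### B. Realization of Guarded Systems

A signal cannot discard or reroute vehicles, so it cannot directly select a matrix. We use delay instead. Time is divided into rounds of three steps. One time slot carries the simulated state, the next collects the vehicles held at red lights, and the third stays empty.

**Theorem 4.** From a positive guarded system $\mathcal G$ one can compute a signalized network with $\mathcal T=3\,\mathcal T(\mathcal G)$. The network is viable if and only if $\mathcal G$ has a valid word.

*Proof.* Let $\mathcal G$ have $m$ modes and dimension $n$. Let $\bar z\succeq0$ solve $\bar z=\sum_u(A_u\bar z+b_u)$. Every mode maps the box $[0,\bar z]$ into itself, so all trajectories lie in this box. Put $\gamma=1+\max_u\|b_u\|$. Choose a rational $\eta>0$ such that $m\eta\|C_u\|\le1/2$ and $\eta C_u\bar z\preceq\frac12\mathbf 1$ for all $u$.

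(*Clock*) A signal $o$ has two entry links, which are the only links with demand.

- Link $o_1$ is green in phase 1 and has $w^*=W$ and $\bar x=\bar q=3W$, where $W$ is fixed below.
- Link $o_0$ is green in phase 0 and has $w^*=2$, $\bar q=3$ and $\bar x=4$. Its vehicles leave the network.

In a complete run, $o_1$ always holds at least $W$, so it cannot be red three times in a row. Link $o_0$ always holds at least 2, and it can be red only when it holds exactly 2. After a red step it holds 4 and then 3, so two green steps must follow. Hence $o_1$ is green exactly every third step and releases $3W$ each time. We shift time so that this happens at the multiples of 3.

A *feeder* of size $\sigma$ and slot $i$ for a link $l$ is a separate chain of always-green links from $o$ to the tail of $l$. It takes the fraction $\sigma/(3W)$ of the outflow of $o_1$ and passes all of it to $l$. Its length is chosen so that these $\sigma$ vehicles appear on $l$ at the times congruent to $i$ modulo 3. Let $W$ be the total size of all the feeders below.

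(*Ring*) Each mode $u$ has a signal $v_u$. Links $g_{u,0},\dots,g_{u,n}$ enter it and are green in phase 1. A link $e_u$ enters it and is green in phase 0. Links $h_{u,1},\dots,h_{u,n}$ leave it. There are also links $r_1,\dots,r_n$. For $1\le i,j\le n$, the turning ratios are

$$r_j\to g_{u,j}:\ \tfrac1m,\qquad g_{u,j}\to h_{u,i}:\ m(A_u)_{ij},\qquad g_{u,0}\to h_{u,i}:\ \tfrac{(b_u)_i}{\gamma},\qquad h_{u,i}\to r_i:\ 1.$$

Links $g_{u,0}$ and $e_u$ have feeders of slot 0, with sizes $\gamma$ and 1, respectively.

(*Bottlenecks*) A *bottleneck* with threshold $\theta$ is a link $l$ with a feeder of size 1 and slot 2, followed by an exit link $l'$. We set $\beta_{l:l'}=1$, $\alpha_{l:l'}=1/2$ and $\bar x_{l'}=\bar q_{l'}=2\theta$. There are two kinds.

- Each inequality $c^Tz\le d$ in the guard of $u$ has a *guard bottleneck* with $\theta=1+\eta d$. Through one intermediate link, it receives the fraction $m\eta c_j$ of the outflow of $g_{u,j}$, for $1\le j\le n$.
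- One *selection bottleneck* has $\theta=m+\frac12$. Through one intermediate link per mode, it receives the entire outflow of every $e_u$.

All other turning ratios are zero, and all other nodes are uncontrolled. By the bound on the gain and the choice of $\eta$, the turning ratios out of each link sum to at most 1. All unspecified capacity ratios equal $1/n_{\mathcal L}$, where $n_{\mathcal L}$ is the number of links. All unspecified capacities and saturation flows equal a large number $\Lambda$.

In $\Pi$, every green link other than $o_0$ thus releases its whole content. In particular, (9) for a bottleneck and its exit link becomes

$$x_l(t)+\tfrac12x_l(t-1)\le\theta.\tag{11}$$

This also implies the capacity bound of the exit link.

(*From runs to words*) Take a complete run. If every $v_u$ were in phase 0 at time $3k$, the selection bottleneck would hold at least $m+1$ at time $3k+2$, violating (11). Let $u_k$ be the first mode, in a fixed order, whose signal is in phase 1 at time $3k$.

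Let $\rho_k$ be the vector of contents of $r_1,\dots,r_n$ at time $3k-1$. At time $3k$, link $g_{u,j}$ holds at least $\rho_{k,j}/m$, and $g_{u,0}$ holds at least $\gamma$. Following these vehicles for two steps gives

$$\rho_{k+1}\succeq A_{u_k}\rho_k+b_{u_k}.$$

Iterating backwards and using $\rho_k\succeq0$, we obtain $\rho_k\succeq z_k$, where $z$ is the trajectory of $(u_k)$.

At time $3k+2$, a guard bottleneck of $u_k$ holds at least $1+\eta c^T\rho_k$. By (11), $c^Tz_k\le c^T\rho_k\le d$. Hence $(u_k)$ is valid. If the run has period $T$, the clock forces $3\mid T$, and the word has period $T/3$.

(*From words to runs*) Take a valid word $(u_k)$ with trajectory $z$. Among the signals $v_u$, put only $v_{u_k}$ in phase 1 at time $3k$, all of them at time $3k+1$, and none at time $3k+2$. Write $s_k=[u=u_k]$. The following contents solve (10) with $w=w^*$.

| Link | Time $3k$ | Time $3k+1$ | Time $3k+2$ |
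|---|---|---|---|
| $o_1,\ o_0$ | $3W,\ 2$ | $W,\ 4$ | $2W,\ 3$ |
| $(g_{u,j})_{j\ge1}$ | $z_k/m$ | $(\bar z-s_kz_k)/m$ | $0$ |
| $g_{u,0}$ | $\gamma$ | $(1-s_k)\gamma$ | $0$ |
| $e_u$ | $1$ | $s_k$ | $s_k$ |
| $(h_{u,i})_i$ | $0$ | $s_k(A_uz_k+b_u)$ | $A_u(\bar z-s_kz_k)+(1-s_k)b_u$ |
| $(r_i)_i$ | $\bar z-z_k$ | $0$ | $z_{k+1}$ |
| Guard bottleneck of $u$ | $\eta c^T(\bar z-s_{k-1}z_{k-1})$ | $0$ | $1+s_k\eta c^Tz_k$ |
| Selection bottleneck | $0$ | $1$ | $m$ |

Each entry follows by substitution. In particular, summing the last entry of the $h$-row over $u$ gives $\bar z-z_{k+1}$, which is the content of $(r_i)_i$ at time $3k+3$. The omitted links carry delayed copies of these flows.

The selection bottleneck satisfies (11) by inspection. A guard bottleneck satisfies it at time $3k+2$, because the word is valid and $d\ge0$. Its content at time $3k$ is at most $1/2$. At the other two times, the left side of (11) is therefore at most $\frac12+\frac\theta2\le\theta$.

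All contents are bounded by a computable number $X$ that depends neither on the word nor on $\Lambda$. With $\Lambda=(n_{\mathcal L}+1)X$, all the remaining constraints of $\Pi$ hold. We obtain a complete run, and it has period $3L$ if the word has period $L$. Lemma 1 finishes the proof. ∎

### C. Consequences for Signal Plans

**Corollary 2.** Let $P\subseteq\mathbb N_+$. Then $3P$ is the set of feasible cycle lengths of a signalized network if and only if $P=\langle P\rangle$ and $P\in\mathsf{NLA}$. The network can be chosen to be viable.

*Proof.* Sufficiency follows from Theorems 3 and 4. For necessity, apply Theorem 2 to the network and triple the input of the resulting machine. ∎

**Example 1.** Taking $P=\emptyset$ gives a network with rational data that can be kept free of congestion, but has no s-sequence. No eventually periodic plan keeps it in $\Pi$ either. Otherwise, by monotonicity, its periodic part would be safe from the empty state. The states at the multiples of the period would then increase to a limit, giving a periodic complete run.

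**Example 2.** The composite numbers are closed under taking multiples. They are in $\mathsf{NLA}$, since a machine can guess two factors and multiply them by repeated addition. Hence, in some network, the cycle length $3L$ is feasible exactly when $L$ is composite. No finite-state abstraction has the same cycle lengths, because the lengths of closed walks in a finite graph form an eventually periodic set.

**Corollary 3.** For signalized networks, the following hold.

i) Viability is undecidable.

ii) The existence of an s-sequence is undecidable, even among viable networks. When one exists, its least length has no computable bound in terms of the description length of the network.

iii) There is a fixed network for which deciding $T\in\mathcal T$, with $T$ given in binary, is NEXP-complete.

*Proof.* i) Combine Theorems 1 and 4.

ii) Given a Turing machine, let $G$ be the set of $L$ such that it halts within $L$ steps. The Appendix gives an addition machine and a constant $\kappa$ for $G$. Theorems 3 and 4 produce a viable network with $\mathcal T\ne\emptyset$ exactly when the Turing machine halts. Each single length can be tested by finitely many linear programs, so a computable bound would decide halting.

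iii) Membership in NEXP follows from Theorem 2. By padding, there is a NEXP-complete language $\mathcal A$ accepted in nondeterministic time $O(2^n)$. Let $\pi_i$ be the $i$-th prime, and encode $x\in\{0,1\}^n$ as

$$L(x)=\pi_{3n+3}\prod_{i=1}^n\pi_{3i-2+x_i}.$$

Encoding and decoding take polynomial time, $L(x)\ge2^n$, and $L(x)$ divides $L(x')$ only if $x=x'$. A Turing machine can convert a unary input to binary in linear time, so $G=\{L(x):x\in\mathcal A\}$ is in $\mathsf{NLA}$. For the network with $\mathcal T=3\langle G\rangle$, we have $x\in\mathcal A$ exactly when $3L(x)\in\mathcal T$. ∎

**Remark 1.** These results are consistent with [1, Theorem 4], which assumes safety against a strictly larger disturbance. Our networks rely on exact cancellations, small turning ratios and nodes of large degree. We do not claim that their sets $\mathcal T$ persist under perturbation.

## VIII. Conclusion and Future Work

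Under Assumptions 1 and 2, closure under multiples and membership in $\mathsf{NLA}$ completely describe the possible sets of feasible cycle lengths. Requiring every mode to be a contraction excludes none of these sets, and signalized networks realize all of them after multiplication by three. For such networks, neither viability nor the termination of the search over $T$ is decidable.

We have not determined whether the factor three can be removed, or which sets occur when real-valued ramp meters are allowed. It would also be useful to identify network topologies for which the feasible lengths are eventually periodic.

## Appendix

**Proposition 3.** If a nondeterministic multitape Turing machine accepts $\{1^T:T\in G\}$ in time $O(T)$, then $G\in\mathsf{NLA}$.

*Proof.* Replace each tape by two stacks over $\{0,\dots,B-1\}$, with 0 as the blank. Represent a stack $d_1d_2\cdots$, read from the top, by integers $Y\ge0$ and $D\ge1$ with $Y/D=\sum_id_iB^{-i}$. Only finitely many $d_i$ are non-zero, so the top symbol is $d$ exactly when $dD\le BY<(d+1)D$.

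Popping $d$ is the update $Y\gets BY-dD$. Pushing $d$ is $Y\gets Y+dD$, followed by $D\gets BD$. Each test and update takes $O(1)$ steps, and the input tape is prepared by $T$ pushes. The translation and its constant are computable from the Turing machine and its time bound. ∎
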